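\documentclass[reqno,12pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}

\title[Edge spectra under critical and supercritical correlations]{Edge spectra of Gaussian symmetric matrices with critical and supercritical correlations}
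\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $X_n$ be a real symmetric matrix with centred, jointly Gaussian entries of unit variance, and let $\rho_n$ be the largest absolute correlation between distinct entries on or above the diagonal. Banerjee, Mukherjee and Pal proved that $\lambda_1(n^{-1/2}X_n)\to2$ if $\rho_n=O(n^{-1-\varepsilon})$ with $\varepsilon>0$, and observed that this can fail at $\varepsilon=0$. For each $c\ge0$, we find the exact set of subsequential limit laws of the largest eigenvalues of $n^{-1/2}X_n$ under the sole constraint $\limsup n\rho_n\le c$. In every limit, the outliers are the numbers $\theta+1/\theta$ for which $\theta>1$ and $\theta^2-\theta B-D$ is singular. Here $B$ is a Gaussian and $D$ a deterministic integral operator on $L^2[0,1]$, subject to explicit constraints, and every such pair occurs. It follows that, when $\rho_n=O(1/n)$, the largest eigenvalue tends to $2$ in probability if and only if
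\[
 \max_{S\subset[n]}\Var\Big(\sum_{i,j\in S}X_{ij}\Big)=o(n^3)
 \quad\text{and}\quad
 \limsup_{n\to\infty}\frac{\|\bbE X_n^2\|}{n}\le2 .
\]
We prove the corresponding classification for $n^{-1}\ll\rho_n\ll1$, on the scale $n\sqrt{\rho_n}$, together with the sharp bound $\bbE\lambda_1(X_n)\le(1+o(1))n\sqrt{\rho_n}$ in that range. The classification extends to entries with a common mean of the matching order, and to linear combinations of sufficiently small deterministic matrices with independent bounded coefficients.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

For symmetric matrices with independent entries, the location of the largest eigenvalue is well understood. F\"uredi and Koml\'os \cite{FK81} placed it at $(2+o(1))\sqrt n$ for bounded standardised entries, and Bai and Yin \cite{BY88} found the necessary and sufficient moment condition in the i.i.d.\ case. After normalisation, a rank-one perturbation of size $\theta>1$ produces an outlier at $\theta+1/\theta$. This is the Baik--Ben Arous--P\'ech\'e (BBP) transition \cite{BBP05,Pec06,BGN11}.

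Most results on correlated entries assume that correlations decay with the distance between positions in the matrix; see \cite{EKS19,AC19,AEKS20,Rek22}. Banerjee, Mukherjee and Pal \cite{BMP24} worked under a hypothesis that involves no geometry. They showed that the normalised largest eigenvalue of a Gaussian matrix tends to $2$ almost surely whenever all correlations are $O(n^{-1-\varepsilon})$, and remarked that $O(n^{-1}(\log n)^{-4-\varepsilon})$ suffices.

They also gave three examples at the scale $1/n$, with three different outcomes. If all correlations equal $1/n$, the limit is random. For the adjacency matrix of a random $r$-uniform hypergraph with $r\ge4$, it is the constant $\sqrt{r-2}+1/\sqrt{r-2}$, by a theorem of Mukherjee, Pal and Talukdar \cite{MPT24}. In a third model it remains $2$, and the eigenvalue diverges when the correlations are raised to a larger power of $n$. The Gaussian versions of these examples are, up to the diagonal, explicit perturbations of a Wigner matrix of rank at most two. Another explicit correlated model, whose outliers are governed by a Volterra operator, is studied in \cite{His26}. These examples leave open what an arbitrary covariance with correlations of order $1/n$ can do to the edge, and exactly when the limit is still $2$.

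The general theory of Bandeira, Boedihardjo and van Handel \cite{BBvH23} compares the edge of any Gaussian matrix with that of a deterministic free model; see \cite{BCSvH24} for two-sided bounds and \cite{BKNPW26} for a recent approach. With correlations bounded by $\rho_n$, the error term in \cite[Theorem 1.1]{BCSvH24} is guaranteed to vanish only when $n\rho_n\ll(\log n)^{-3}$. At the scale $1/n$, the first example above shows that no deterministic model can describe the edge.

In this paper we classify all limit laws of the largest eigenvalues at the scale $1/n$, and at every larger scale that tends to zero (Theorem~\ref{thm:main}). The covariance is otherwise arbitrary, and it may be singular. Two mechanisms account for all outliers: a random mean field, and a bias in the covariances of the rows. They interact through a quadratic eigenvalue problem. From this we derive a necessary and sufficient condition for convergence to $2$ when correlations are $O(1/n)$ (Corollary~\ref{cor:iff}), and we show that the hypergraph value is extremal (Corollary~\ref{cor:sharp}). All our results concern the leading order of the eigenvalues, with convergence in distribution or in probability.

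\subsection{The model and our main result on the largest eigenvalues}
Let $X_n$ be an $n\times n$ real symmetric matrix whose entries $(X_{ij})_{i\le j}$ are centred and jointly Gaussian, with unit variances. Put
\[
 \rho_n=\max_{\{i,j\}\ne\{k,l\}}\big|\bbE[X_{ij}X_{kl}]\big|,\qquad H_n=X_n/a_n .
\]
We consider two kinds of normalisation, and attach a number $\tau=\lim n/a_n^2$ to each:
\[
 \text{\emph{critical}: } a_n=\sqrt n,\ \tau=1;\qquad\qquad
 \text{\emph{supercritical}: } a_n\gg\sqrt n,\ \tau=0 .
\]
Our assumption is that, for a constant $c\ge0$,
\begin{equation}\label{eq:corr}
 \limsup_{n\to\infty}\ \frac{n^2\rho_n}{a_n^2}\le c .
\end{equation}
In the critical case this reads $\limsup n\rho_n\le c$. If $n\rho_n\to\infty$, it holds with $a_n=n\sqrt{\rho_n}$ and $c=1$.

The eigenvalues of a matrix are written $\lambda_1\ge\lambda_2\ge\cdots$, and $\|\cdot\|$ is the operator norm. A \emph{kernel} is a real symmetric square-integrable function on $[0,1]^2$. We identify it with its integral operator on $L^2[0,1]$, and write $\bJ$ for the constant kernel $1$. Throughout, $g,g_1,g_2,\dots$ are independent standard Gaussians.

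\begin{definition}[Admissible pairs]\label{def:adm}
Let $b_1,b_2,\dots$ be kernels, and let $(K_y)_{y\in[0,1]}$ be a jointly measurable family of kernels. Put $T_y(x,x')=\sum_kb_k(y,x)b_k(y,x')$. Suppose that, almost everywhere,
\begin{equation}\label{eq:adm}
 \sum_kb_k(x,x')^2\le c,\qquad |K_y(x,x')|\le c,\qquad T_y\preceq\tau I+K_y ,
\end{equation}
where the last condition is an inequality between operators. Set
\[
 B=\sum_kg_kb_k,\qquad K=\int_0^1K_y\,dy,\qquad D=\int_0^1(K_y-T_y)\,dy=K-\bbE B^2 .
\]
A pair $(B,D)$ obtained in this way is called \emph{$(\tau,c)$-admissible}.
\end{definition}

The random kernel $B$ will be the part of $H_n$ that survives averaging over large blocks. The operator $\tau I+K_y$ describes the covariance of the row at position $y$, and $T_y$ is the share of that covariance explained by $B$. The last condition in \eqref{eq:adm} says that the remaining share is nonnegative. It implies $D\succeq-\tau I$.

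For a compact self-adjoint operator $A$, let $\lambda_j^+(A)$ be its $j$-th largest positive eigenvalue, counted with multiplicity, or $0$ if there is none.

\begin{definition}[Limiting eigenvalues]\label{def:Lambda}
Let $M,D$ be compact and self-adjoint, with $D\succeq-\tau I$. The equation
\begin{equation}\label{eq:pencil}
 \theta=\lambda_j^+(M+D/\theta)
\end{equation}
has at most one solution $\theta_j>\sqrt\tau$ (Lemma~\ref{lem:mono}). We set $\Lambda_j(M,D)=\theta_j+\tau/\theta_j$ if the solution exists, and $\Lambda_j(M,D)=2\sqrt\tau$ otherwise.
\end{definition}

Thus the $\theta_j$ are the values $\theta>\sqrt\tau$ at which $\theta^2-\theta M-D$ is singular.

\begin{theorem}\label{thm:main}
Fix $c\ge0$ and a critical or supercritical normalisation $(a_n)$.

(a) Suppose that $(X_n)$ satisfies \eqref{eq:corr}. Then every subsequence has a further subsequence along which
\begin{equation}\label{eq:limit}
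 \big(\lambda_j(H_n)\big)_{j\ge1}\xrightarrow{d}\big(\Lambda_j(B,D)\big)_{j\ge1}
\end{equation}
in the sense of finite-dimensional distributions, for some $(\tau,c)$-admissible pair $(B,D)$.

(b) Suppose that $a_n=o(n)$. Then for every $(\tau,c)$-admissible pair $(B,D)$ there is a sequence $(X_n)$ satisfying \eqref{eq:corr} for which \eqref{eq:limit} holds along the full sequence.
\end{theorem}

The constant $c$ is the same in both parts, so the description of the limit laws is exact for each $c$.

\begin{example}\label{ex:const}
Take $B=\sqrt b\,g\,\bJ$ and $K_y=\kappa\bJ$, where $0\le b\le c$, $|\kappa|\le c$ and $b\le\tau+\kappa$. Equation \eqref{eq:pencil} becomes
\[
 \theta^2-\sqrt b\,g\,\theta-(\kappa-b)=0 .
\]
For $\tau=b=\kappa=1$, the limit is $g+1/g$ if $g>1$ and $2$ otherwise, as in \cite[Remark 3]{BMP24}. For $\tau=1$, $b=0$ and $\kappa=r-2$, it is the hypergraph value. The choice $b=0$, $\kappa=1$ gives the limits $2$ (for $\tau=1$) and $1$ (for $\tau=0$) of \cite[Remark 5]{BMP24}. The random root of this scalar equation with $\tau=0$ appears in \cite[Theorem 1.3]{MPT24}.
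\end{example}

\begin{example}
If $B$ is any centred Gaussian kernel with pointwise variance at most $c$, then $(B,0)$ is admissible, as we may take $K_y=T_y$. For $\tau=1$, each eigenvalue $\mu>1$ of $B$ gives an outlier at $\mu+1/\mu$. The number of outliers is almost surely finite, but it can be an unbounded random variable.
\end{example}

Our first corollary plays the role of the Bai--Yin theorem for correlations. Define
\[
 s_n=\frac1{n^3}\max_{S\subset[n]}\Var\Big(\sum_{i,j\in S}X_{ij}\Big),\qquad
 \varphi(t)=\begin{cases}2,&t\le2,\\ t/\sqrt{t-1},&t>2.\end{cases}
\]

\begin{corollary}\label{cor:iff}
Suppose that $\rho_n=O(1/n)$.

(a) There are constants $\ell_n$ with $\lambda_1(n^{-1/2}X_n)-\ell_n\to0$ in probability if and only if $s_n\to0$. In that case, for each fixed $j$,
\[
 \lambda_j(n^{-1/2}X_n)-\varphi\big(\lambda_j(n^{-1}\bbE X_n^2)\big)\to0\quad\text{in probability}.
\]

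(b) We have $\lambda_1(n^{-1/2}X_n)\to2$ in probability if and only if
\[
 s_n\to0\qquad\text{and}\qquad\limsup_{n\to\infty}n^{-1}\|\bbE X_n^2\|\le2 .
\]
\end{corollary}

\begin{remark}\label{rem:sharp}
The hypothesis $\rho_n=O(1/n)$ cannot be replaced by any larger order. Let $N\to\infty$ slowly, and let $u_1,\dots,u_N$ be normalised indicator vectors of disjoint sets of size $\lfloor n/N\rfloor$. Put
\[
 n^{-1/2}X_n=W+\frac2{\sqrt{\log N}}\sum_{k\le N}g_ku_ku_k^\top ,
\]
where $W$ is independent of the $g_k$ and has independent Gaussian entries, with variances chosen so that $\Var(X_{ij})=1$. Then $\rho_n=O(N^2/n)$, $s_n\to0$ and $n^{-1}\|\bbE X_n^2\|\to1$. Testing on the $u_k$ with the largest $g_k$ nevertheless gives $\lambda_1(n^{-1/2}X_n)\ge2\sqrt2-o_P(1)$.
\end{remark}

\begin{corollary}\label{cor:sharp}
(a) Consider all sequences $(X_n)$ with $\limsup n\rho_n\le c$. If $c\le1$, every subsequential limit law of $\lambda_1(n^{-1/2}X_n)$ has an atom at $2$. If $c>1$, the constants that occur as its limits in probability form exactly the interval $[2,\sqrt c+1/\sqrt c\,]$.

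(b) If $n\rho_n\to\infty$, then $\bbE\lambda_1(X_n)\le(1+o(1))\,n\sqrt{\rho_n}$. For every $\sqrt n\ll a_n\ll n$, there is a sequence with $\bbE\lambda_1(X_n)\sim n\sqrt{\rho_n}\sim a_n$.
\end{corollary}

The hypergraph covariance has $n\rho_n\to r-2$, so for $r\ge4$ it attains the right end-point in (a).

The same limit laws hold for the non-Gaussian linear ensembles of \cite{BMP24}. For $a_n=\sqrt n$, the size condition below is that of \cite[Proposition 1]{BMP24}. That proposition rests on \cite{BvH24}, whose error term need not vanish in our setting, so we compare the two laws directly.

\begin{proposition}\label{prop:univ}
Let $X_n=\sum_\ell g_\ell L_\ell$ be as in Theorem~\ref{thm:main}(a), where the $L_\ell$ are finitely many deterministic symmetric matrices with $\max_\ell\|L_\ell\|=o(a_n/(\log n)^2)$. Let $X_n'=\sum_\ell\psi_\ell L_\ell$, where the $\psi_\ell$ are independent, centred, of unit variance and uniformly bounded. Then, for each fixed $m$ and along any subsequence, $(\lambda_j(X_n'/a_n))_{j\le m}$ converges in distribution if and only if $(\lambda_j(X_n/a_n))_{j\le m}$ does, and the limits agree.
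\end{proposition}

\subsection{The largest eigenvalues when the entries have non-zero mean}
We next give every entry the mean $\lambda a_n/n$, with $\lambda\in\bbR$ fixed. In the critical case this is the mean $\lambda/\sqrt n$ of \cite{BMP24}.

\begin{theorem}\label{thm:mean}
Both parts of Theorem~\ref{thm:main} remain true when \eqref{eq:limit} is replaced by the finite-dimensional convergence
\[
 \Big(\lambda_j\big(H_n+\tfrac\lambda n\bone\bone^\top\big)\Big)_{j\ge1,\,\lambda\in\bbR}
 \xrightarrow{d}\big(\Lambda_j(B+\lambda\bJ,D)\big)_{j\ge1,\,\lambda\in\bbR}.
\]
\end{theorem}

For $\lambda\ge0$ and $\kappa\ge-1$, let $z(\lambda,\kappa)=2$ if $\lambda+\kappa\le1$. Otherwise let $z(\lambda,\kappa)=\theta+1/\theta$ with $\theta=\frac12(\lambda+\sqrt{\lambda^2+4\kappa})$.

\begin{corollary}\label{cor:mean}
Fix $\lambda\ge0$, and consider all sequences $(X_n)$ with $\limsup n\rho_n\le c$. The constants that occur as limits in probability of $\lambda_1(n^{-1/2}X_n+\frac\lambda n\bone\bone^\top)$ form exactly the interval
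\[
 \big[\,z(\lambda,-\min\{c,1\}),\ z(\lambda,c)\,\big].
\]
\end{corollary}

So correlations of order $1/n$ can move the BBP threshold in either direction, even when the limit is deterministic. Negative correlations can raise it as far as $\lambda=2$, and no further.

To prove Theorem~\ref{thm:main}(a), we expand $H_n$ in the eigenvectors of its covariance. The leading ones turn out to be bounded kernels, so they converge after a relabelling of the indices. This produces $B$. The covariance of the remainder tends to zero in norm, but possibly very slowly, and no factor of $\log n$ can be afforded. Lemma~\ref{lem:norm} gives a norm bound in which the Hilbert--Schmidt norm of the covariance takes the place of the dimension. This norm is bounded under \eqref{eq:corr}, and unbounded in Remark~\ref{rem:sharp}. A Schur complement then leads to \eqref{eq:pencil}. Part (b) is an explicit construction.

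Section~\ref{sec:prelim} collects facts on integral operators and Gaussian matrices. The main results are proved in Section~\ref{sec:proofs}, and three auxiliary lemmas in Appendix~\ref{sec:misc}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Matrices as integral operators}
Let $\Delta_i=((i-1)/n,i/n]$. We embed $\bbR^n$ isometrically in $L^2[0,1]$ by sending the $i$-th basis vector to $\sqrt n\,1_{\Delta_i}$. A matrix $A$ then becomes the operator whose kernel equals $nA_{ij}$ on $\Delta_i\times\Delta_j$. This preserves products, the operator norm and the Hilbert--Schmidt norm $\|\cdot\|_\HS$. The matrix $n^{-1}\bone\bone^\top$ becomes $\bJ$. The identity matrix becomes a projection $\Pi_n$, and $\Pi_n\to I$ strongly.

We will use two standard facts. First, $|\lambda_j^+(A)-\lambda_j^+(A')|\le\|A-A'\|$. Second, if orthogonal projections $P_n$ tend to $I$ strongly and $A$ is compact and self-adjoint, then $\|(I-P_n)A\|\to0$, and hence $\|P_nAP_n-A\|\to0$.

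The next lemma is a form of the Lov\'asz--Szegedy compactness theorem for graphons \cite{LS07}, in the spectral spirit of \cite{Sze11}. It is proved in the appendix, as are Lemmas~\ref{lem:mono} and~\ref{lem:cross}.

\begin{lemma}\label{lem:compact}
For $k$ in a countable set, let $A_{n,k}$ be symmetric $n\times n$ matrices with entries at most $C_k/n$ in modulus. Every subsequence has a further subsequence along which, after a relabelling of $[n]$ that does not depend on $k$, each $A_{n,k}$ converges in operator norm to a bounded kernel.
\end{lemma}

\begin{lemma}\label{lem:mono}
In the setting of Definition~\ref{def:Lambda}, the function $\theta\mapsto\theta-\lambda_j^+(M+D/\theta)$ is continuous and strictly increasing on $(\sqrt\tau,\infty)$. It has the same sign there as $\theta+\tau/\theta-\Lambda_j(M,D)$. Moreover, $\Lambda_1(M,D)\ge\lambda_1^+(M)$.
\end{lemma}

\subsection{Gaussian matrices and crossings}
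A centred Gaussian Hermitian matrix can be written as $Y=\sum_kg_kA_k$ with Hermitian $A_k$. Let $\Cov(Y)$ be the matrix $(\bbE[Y_{ij}\overline{Y_{kl}}])$, indexed by ordered pairs. Its non-zero eigenvalues are those of the Gram matrix $(\Tr A_kA_l)$. Define
\[
 \sigma(Y)^2=\|\bbE Y^2\|,\qquad v(Y)^2=\|\Cov(Y)\|,\qquad h(Y)=\|\Cov(Y)\|_\HS .
\]
Then $v(Y)^2\le h(Y)$, and $\bbE|\langle x,Yx'\rangle|^2\le v(Y)^2$ for unit vectors $x,x'$. The map $\cS_Y(R)=\bbE[YRY]$ satisfies $\|\cS_Y(R)\|\le\sigma(Y)^2\|R\|$.

By diagonalising the covariance, we may take the $A_k$ orthogonal for the Hilbert--Schmidt inner product, with $v_k=\|A_k\|_\HS$ non-increasing. We call this the \emph{principal expansion}, and pad it with zero matrices. In it, $v(Y)=v_1$ and $h(Y)^2=\sum_kv_k^4$, and the $A_k$ are real if $Y$ is.

We record the classical Gaussian identities that we need. Here $\partial_A$ is the derivative in the direction $A$.

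\begin{lemma}\label{lem:gauss}
Let $Y=\sum_kg_kA_k$, and let $F,G$ be smooth functions whose derivatives grow at most polynomially.
\begin{enumerate}
\item[(i)] (Interpolation.) If $Y'=\sum_lg_l'A_l'$ is independent of $Y$ and $Z_q=\sqrt q\,Y+\sqrt{1-q}\,Y'$, then
\[
 \frac d{dq}\bbE F(Z_q)=\frac12\,\bbE\Big[\sum_k\partial_{A_k}^2F(Z_q)-\sum_l\partial_{A_l'}^2F(Z_q)\Big].
\]
\item[(ii)] (Covariance identity.) If $Y^s=sY+\sqrt{1-s^2}\,\widetilde Y$, with $\widetilde Y$ an independent copy of $Y$, then
\[
 \bbE[F(Y)G(Y)]-\bbE F(Y)\,\bbE G(Y)=\int_0^1\sum_k\bbE\big[\partial_{A_k}F(Y)\,\partial_{A_k}G(Y^s)\big]\,ds .
\]
\item[(iii)] (Concentration.) We have $\Var F(Y)\le v(Y)^2\,\bbE\|\nabla F(Y)\|_\HS^2$. Also, $\|Y\|$ differs from its median by more than $t$ with probability at most $2e^{-t^2/(2v(Y)^2)}$.
\item[(iv)] (Wick's formula.) For deterministic $R_i$, the matrix $\bbE[YR_1Y\cdots R_{p-1}Y]$ is a sum over the pairings of the $p$ occurrences of $Y$. The term of a pairing is the same expectation, with each pair of positions given its own independent copy of $Y$.
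\end{enumerate}
\end{lemma}

The contribution of two crossing pairs is controlled by the next lemma. The idea of measuring it in this way is due to Tropp \cite{Tro18}, and the bound \eqref{eq:cross-op} is from \cite[Section 4.2]{BBvH23}.

\begin{lemma}\label{lem:cross}
Let $\sum_kg_kA_k$ and $\sum_lg_lA_l'$ be Gaussian Hermitian matrices of the same size, with parameters $\sigma,v,h$ and $\sigma',v',h'$. If $U_1,\dots,U_4$ have norm at most $1$, then
\begin{align}
 \Big\|\sum_{k,l}A_kU_1A_l'U_2A_kU_3A_l'\Big\|&\le\sigma v\sigma'v',\label{eq:cross-op}\\
 \Big|\sum_{k,l}\Tr[A_kU_1A_l'U_2A_kU_3A_l'U_4]\Big|&\le\min\Big\{hh',\ \sigma v\sigma'v'\min_i\rank U_i\Big\}.\label{eq:cross-tr}
\end{align}
\end{lemma}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
We begin with the norm bound. Its proof uses the interpolation of \cite{BBvH23}, including the cancellation that reduces the derivative to a crossing. We apply it to a smoothed count of outliers, and use the two estimates in \eqref{eq:cross-tr} in turn. The first shows that there are few outliers. The second improves this to none.

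\begin{lemma}\label{lem:norm}
There is a universal constant $C$ such that, for every centred Gaussian Hermitian matrix $Y$ of any size and every $\eta>0$,
\[
 \bbP\big(\|Y\|>2\sigma(Y)+\eta\big)\le C\,\frac{\sigma(Y)^2\,v(Y)^2\,h(Y)^2}{\eta^8}.
\]
In particular, if $\sigma(Y_n)$ and $h(Y_n)$ are bounded, then so is each moment of $\|Y_n\|$.
\end{lemma}

\begin{proof}
Write $Y=\sum_kg_kA_k$, with size $n$ and parameters $\sigma,v,h$. Let $G_k^1$ be $N\times N$ diagonal matrices with standard Gaussian diagonal entries. Let $G_k^0$ be $N\times N$ GUE matrices with entries of variance $1/N$. Take all of these independent, and put
\[
 Z_q=\sum_kA_k\otimes\big(\sqrt q\,G_k^1+\sqrt{1-q}\,G_k^0\big),\qquad
 \nu_q(a)=\frac1N\,\bbE\,\#\{j:\lambda_j(Z_q)>a\}.
\]
We have $\Cov(Z_q)=\Cov(Y)\otimes(q\Gamma+(1-q)N^{-1}I_{N^2})$, where $\Gamma$ is a projection of rank $N$. Hence
\begin{equation}\label{eq:par}
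 \sigma(Z_q)=\sigma,\qquad v(Z_q)\le v,\qquad h(Z_q)\le\sqrt N\,h .
\end{equation}

\emph{Step 1: the end-points.} The matrix $Z_1$ is a direct sum of $N$ copies of $Y$, so $\bbP(\lambda_1(Y)>a)\le\nu_1(a)$.

By Voiculescu's theorem \cite{Voi91}, $N^{-1}\bbE\Tr[G^0_{k_1}\cdots G^0_{k_{2p}}]$ tends to the number of non-crossing pairings that match equal indices. So $N^{-1}\bbE\Tr Z_0^{2p}$ tends to the trace of the sum of the non-crossing terms in Wick's formula for $\bbE Y^{2p}$. There are at most $4^p$ such terms. Each is built from products and $p$ applications of $\cS_Y$, so it has norm at most $\sigma^{2p}$. Thus $\limsup_N\nu_0(a)\le n(2\sigma/a)^{2p}$ for $a>0$ and every $p$, and
\begin{equation}\label{eq:nu0}
 \lim_{N\to\infty}\nu_0(a)=0\qquad\text{for }a>2\sigma .
\end{equation}

\emph{Step 2: the derivative.} Lemma~\ref{lem:gauss}(i) and Duhamel's formula give
\[
 \frac d{dq}\bbE\Tr e^{\ii tZ_q}
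 =\frac{(\ii t)^2}2\int_0^1\bbE\Tr\Big[(\cS_{Z_1}-\cS_{Z_0})\big(e^{\ii t\alpha Z_q}\big)\,e^{\ii t(1-\alpha)Z_q}\Big]d\alpha ,
\]
where $\cS_{Z_1},\cS_{Z_0}$ are regarded as fixed linear maps. The law of $Z_q$ is invariant under conjugation by signed permutations in the second tensor factor. Therefore $\bbE e^{\ii t\alpha Z_q}$ has the form $R\otimes I_N$, and $\cS_{Z_1}-\cS_{Z_0}$ vanishes on such matrices. The integrand is consequently a linear combination of covariances between entries of the two exponentials, and Lemma~\ref{lem:gauss}(ii) applies.

Write $Z_q=\sum_lg_lC_{q,l}$ with Hermitian $C_{q,l}$, and let $Z_q^s$ be as in Lemma~\ref{lem:gauss}(ii). Define the multilinear form $\Xi=\Xi_1-\Xi_0$ by
\[
 \Xi_e(U_1,\dots,U_4)=\sum_{k,l}\Tr[C_{e,k}U_1C_{q,l}U_2C_{e,k}U_3C_{q,l}U_4],\qquad e\in\{0,1\}.
\]
Differentiating both exponentials by Duhamel's formula, we obtain
\begin{equation}\label{eq:deriv}
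 \frac d{dq}\bbE\Tr e^{\ii tZ_q}=\frac{t^4}2\int_0^1\!\!\int_\Sigma
 \bbE\,\Xi\big(e^{\ii t\alpha_1Z_q},e^{\ii t\alpha_2Z_q},e^{\ii t\alpha_3Z_q^s},e^{\ii t\alpha_4Z_q^s}\big)\,d\alpha\,ds .
\end{equation}
Here $\Sigma=\{\alpha\in[0,1]^4:\sum_i\alpha_i=1\}$ and $d\alpha=d\alpha_1\,d\alpha_2\,d\alpha_3$.

Fix a smooth non-decreasing function $\chi$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $f(x)=\chi((x-a)/\eta)$. Then $f'(x)=\int\phi(t)e^{\ii tx}dt$ for a Schwartz function $\phi$, and
\[
 f(x)=f(0)+\int\phi(t)\frac{e^{\ii tx}-1}{\ii t}\,dt,\qquad\int|t^3\phi(t)|\,dt\le C\eta^{-4}.
\]
Let $E_1(x)=E_2(x)$ be the eigenprojections of $Z_q$, and $E_3(x)=E_4(x)$ those of $Z_q^s$. For $F\subset\bbR^4$, define the finite sum
\[
 \Theta_{q,s}(F)=\sum_{x\in F}\Big(\int_\Sigma f^{(4)}(\alpha\cdot x)\,d\alpha\Big)\,\Xi\big(E_1(x_1),\dots,E_4(x_4)\big).
\]
For a product set, multilinearity gives
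\begin{equation}\label{eq:product}
 \Theta_{q,s}(F_1\times\dots\times F_4)=\int\!\!\int_\Sigma(\ii t)^3\phi(t)\,\Xi(U_1,\dots,U_4)\,d\alpha\,dt,
\end{equation}
where $U_i=\sum_{x\in F_i}e^{\ii t\alpha_ix}E_i(x)$ has norm at most $1$. Integrate \eqref{eq:deriv} in $q$, and then against $\phi(t)/(\ii t)$. By Fubini's theorem,
\begin{equation}\label{eq:f}
 \bbE\Tr f(Z_q)-\bbE\Tr f(Z_0)=\frac12\int_0^q\!\!\int_0^1\bbE\,\Theta_{q',s}(\bbR^4)\,ds\,dq' .
\end{equation}

\emph{Step 3: two estimates.} By \eqref{eq:product}, \eqref{eq:par} and the first bound in \eqref{eq:cross-tr},
\[
 |\Theta_{q,s}(\bbR^4)|\le C\eta^{-4}Nh^2 .
\]
On the other hand, $f^{(4)}$ vanishes on $(-\infty,a]$, so $\Theta_{q,s}((-\infty,a]^4)=0$. Split the rest of $\bbR^4$ into four product sets, according to the first index $i$ with $x_i>a$. On the $i$-th set, the rank of $U_i$ is the number of eigenvalues of $Z_q$ or $Z_q^s$ above $a$. These two matrices have the same law. The second bound in \eqref{eq:cross-tr} therefore gives
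\[
 \bbE|\Theta_{q,s}(\bbR^4)|\le C\eta^{-4}\sigma^2v^2N\nu_q(a).
\]
Since $1_{(a+\eta,\infty)}\le f\le1_{(a,\infty)}$, we conclude from \eqref{eq:f} that, for all real $a$,
\[
 \sup_q\nu_q(a+\eta)\le\nu_0(a)+C\eta^{-4}\min\Big\{h^2,\ \sigma^2v^2\sup_q\nu_q(a)\Big\}.
\]
Applying this twice yields
\[
 \nu_1(a+2\eta)\le\nu_0(a)+C\eta^{-4}\sigma^2v^2\big(\nu_0(a)+C\eta^{-4}h^2\big).
\]
Take $a=2\sigma+\eta$ and let $N\to\infty$. By \eqref{eq:nu0}, $\bbP(\lambda_1(Y)>2\sigma+3\eta)\le C^2\sigma^2v^2h^2\eta^{-8}$. The same holds for $-Y$, and rescaling $\eta$ proves the inequality. It bounds the median of $\|Y_n\|$, so the last assertion follows from Lemma~\ref{lem:gauss}(iii).
\end{proof}

We can now locate the outliers when the noise has small covariance. The reduction to a matrix of small size is familiar from the theory of finite-rank perturbations \cite{BGN11}.

\begin{lemma}\label{lem:deform}
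Let $Y_n$ be centred Gaussian real symmetric $n\times n$ matrices, and let $M_n$ be random symmetric $n\times n$ matrices, all on one probability space. Let $D$ be deterministic and $M$ random, both compact and self-adjoint on $L^2[0,1]$. Suppose that, along a subsequence,
\begin{equation}\label{eq:hyp}
 h(Y_n)=O(1),\qquad v(Y_n)\to0,\qquad\|\bbE Y_n^2-\tau\Pi_n-D\|\to0,
\end{equation}
and $\|M_n-M\|\to0$ in probability. Then, along this subsequence, $\lambda_j(M_n+Y_n)\to\Lambda_j(M,D)$ in probability for every $j$.
\end{lemma}

\begin{proof}
We drop the index $n$ where possible and write $\cS=\cS_Y$, $v=v(Y)$. Error terms for operators refer to the operator norm. The hypotheses imply that $D\succeq-\tau I$ and that $\sigma(Y)$ is bounded. By Lemma~\ref{lem:norm}, all moments of $\|Y\|$ are bounded.

Choose $r=r_n\to\infty$ with $rv\to0$ and $r=o(n)$. Divide $[n]$ into $r$ intervals whose lengths differ by at most one. Let $P$ be the projection onto the vectors that are constant on each interval, and let $Q=\Pi_n-P$. Then $P\to I$ strongly, so $\|DQ\|\to0$. Also $\|\cS(P)\|\le rv^2\to0$. Hence $\cS(Q)=\tau\Pi_n+D+o(1)$, and
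\begin{equation}\label{eq:blocks}
\begin{gathered}
 Q\cS(Q)Q=\tau Q+o(1),\qquad P\cS(Q)Q=o(1),\\
 P\cS(Q)P=P(\tau+D)P+o(1).
\end{gathered}
\end{equation}
Let $Y^\circ=QYQ$, acting on the range of $Q$. Compression does not increase $v$ or $h$, and $\sigma(Y^\circ)^2\to\tau$ by \eqref{eq:blocks}. Lemma~\ref{lem:norm} gives
\begin{equation}\label{eq:Ycirc}
 \|Y^\circ\|\le2\sqrt\tau+o_P(1).
\end{equation}

\emph{Step 1: moments.} Let $m_p$ be the number of non-crossing pairings of $p$ points, multiplied by $\tau^{p/2}$, with $m_0=1$. These are the moments of the semi-circle law of variance $\tau$, which is $\delta_0$ if $\tau=0$. Put $V_p=Y(QY)^{p-1}$. We claim that
\begin{equation}\label{eq:moments}
\begin{aligned}
 Q(\bbE V_p)Q&=m_pQ+o(1)&&(p\ge1),\\
 P(\bbE V_{p+2})P&=m_pP(\tau+D)P+o(1)&&(p\ge0).
\end{aligned}
\end{equation}
Expand by Wick's formula. Suppose a pairing contains two crossing pairs. Condition on the copies of $Y$ attached to all other pairs and apply \eqref{eq:cross-op}. As $\bbE\|Y\|^2$ is bounded, the term is $O(v^2)=o(1)$.

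A non-crossing pairing always contains two adjacent positions. In $QV_pQ$, integrating out such a pair replaces $QYQYQ$ by $\tau Q+o(1)$. By induction, each non-crossing pairing contributes $\tau^{p/2}Q+o(1)$. This proves the first line of \eqref{eq:moments}.

For the second line, suppose that position $1$ is paired with position $l$. The positions in between are paired among themselves, so the term begins with $\tau^{(l-2)/2}P\cS(Q)+o(1)$, where $0^0=1$. If $l<p+2$, the next factor is $Q$, and the term is $o(1)$ by \eqref{eq:blocks}. The pairings with $l=p+2$ give the stated value.

Next, for unit vectors $x,x'$, the gradient of $\langle x,V_px'\rangle$ with respect to $Y$ has Hilbert--Schmidt norm at most $p\|Y\|^{p-1}$. By Lemma~\ref{lem:gauss}(iii), its variance is $O(v^2)$. Therefore
\[
 \bbE\|P(V_p-\bbE V_p)P\|_\HS^2=O(r^2v^2)\to0,\qquad
 \Var\big(n^{-1}\Tr[QV_pQ]\big)=O(v^2)\to0 .
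\]
With \eqref{eq:moments}, the first estimate gives
\begin{equation}\label{eq:corner}
 PYP=o_P(1),\qquad PYQ(Y^\circ)^pQYP=m_pP(\tau+D)P+o_P(1).
\end{equation}
The second shows that the empirical spectral distribution of $Y^\circ$ converges in probability to the semi-circle law of variance $\tau$.

\emph{Step 2: the Schur complement.} Since $M$ is compact, $M_n-PMP=o_P(1)$. So we may replace $M_n+Y_n$ by
\[
 \widetilde H=\begin{pmatrix}PMP&PYQ\\ QYP&Y^\circ\end{pmatrix}.
\]
By interlacing and Step 1,
\begin{equation}\label{eq:lower}
 \lambda_j(\widetilde H)\ge\lambda_j(Y^\circ)\ge2\sqrt\tau-o_P(1).
\end{equation}

Fix $\theta>\sqrt\tau$ and let $z=\theta+\tau/\theta>2\sqrt\tau$. Then $\sum_{p\ge0}m_pz^{-p-1}=1/\theta$. By \eqref{eq:Ycirc}, we have $\|Y^\circ\|\le(z+2\sqrt\tau)/2$ with probability tending to one. On that event $z-Y^\circ$ is positive definite, and the Neumann series of its inverse converges at a fixed geometric rate. Using \eqref{eq:corner} and the tightness of $\|Y\|$, we get
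\[
 PYQ(z-Y^\circ)^{-1}QYP=\theta^{-1}P(\tau+D)P+o_P(1).
\]
The Schur complement of $z-Y^\circ$ in $z-\widetilde H$ is therefore
\[
 \theta P-P(M+D/\theta)P+o_P(1).
\]
By Sylvester's law of inertia, $\lambda_j(\widetilde H)>z$ exactly when this complement has at least $j$ negative eigenvalues. Now $P(M+D/\theta)P\to M+D/\theta$ in norm, and $\theta>0$. Lemma~\ref{lem:mono} thus gives
\[
 \bbP\big(\lambda_j(\widetilde H)\le z<\Lambda_j(M,D)\big)\to0,\qquad
 \bbP\big(\Lambda_j(M,D)<z<\lambda_j(\widetilde H)\big)\to0 .
\]
This holds for each $z>2\sqrt\tau$. Letting $z$ range over a fine finite grid in a long interval, and using \eqref{eq:lower}, completes the proof.
\end{proof}

From now on, put $\tau_n=n/a_n^2$ and $c_n=n^2\rho_n/a_n^2$. The entries of $H_n$ have variance $\tau_n/n$, and distinct entries have covariance at most $c_n/n^2$ in modulus. We have $\tau_n\to\tau$, and \eqref{eq:corr} says that $\limsup c_n\le c$.

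\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $K_n^i$ be the matrix with $(j,l)$ entry $n\bbE[H_{ij}H_{il}]-\tau_n\delta_{jl}$, and let
\[
 K_n=\frac1n\sum_iK_n^i=\bbE H_n^2-\tau_n\Pi_n .
\]
All these matrices have entries at most $c_n/n$ in modulus. From this, and by summing the squared covariances, we get
\begin{equation}\label{eq:Hpar}
 \sigma(H_n)^2\le\tau_n+c_n,\qquad h(H_n)^2\le2\tau_n^2+c_n^2 .
\end{equation}
Only the law of each $H_n$ matters, so we may write the principal expansions $H_n=\sum_kg_kA_{n,k}$ with one sequence $(g_k)$. By \eqref{eq:Hpar}, the numbers $v_{n,k}=\|A_{n,k}\|_\HS$ satisfy
\begin{equation}\label{eq:decay}
 v_{n,k}\le Ck^{-1/4}.
\end{equation}

\emph{Step 1: extracting the limit.} Pass to a subsequence along which $v_{n,k}$ converges for every $k$. If the limit is $0$, put $b_k=0$. Then $A_{n,k}\to b_k$ under any relabelling. Otherwise we use the eigenvalue equation
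\[
 v_{n,k}^2(A_{n,k})_{ij}=\sum_{i',j'}\bbE[H_{ij}H_{i'j'}]\,(A_{n,k})_{i'j'} .
\]
Since $\sum_{i',j'}|(A_{n,k})_{i'j'}|\le nv_{n,k}$, it gives
\[
 \big(v_{n,k}^2-2\tau_n/n\big)\,|(A_{n,k})_{ij}|\le c_nv_{n,k}/n .
\]
So the entries of $A_{n,k}$ are at most $C_k/n$ in modulus. By Lemma~\ref{lem:compact}, after passing to a further subsequence and relabelling, there are bounded kernels $b_k$ and $K$ with
\begin{equation}\label{eq:conv}
 \|A_{n,k}-b_k\|\to0\quad\text{for every }k,\qquad\|K_n-K\|\to0 .
\end{equation}
Relabelling changes neither the spectrum nor $\rho_n$.

For $y\in\Delta_i$, let $K_{n,y}$ be the kernel of $K_n^i$. The functions $(y,x,x')\mapsto K_{n,y}(x,x')$ are bounded by $c_n$. Along a further subsequence they converge weak-$*$ in $L^\infty([0,1]^3)$ to a function $K_y(x,x')$. It is symmetric in $x,x'$, is bounded by $c$, and satisfies $\int K_y\,dy=K$.

\emph{Step 2: admissibility.} Let $S,S'\subset[0,1]$ be intervals. As a vector in $\bbR^n$, $\Pi_n1_S$ has $\ell^1$ norm $\sqrt n\,|S|$ and $\ell^2$ norm at most $1$. Hence
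\[
 \sum_k\langle1_S,A_{n,k}1_{S'}\rangle^2=\Var\langle1_S,H_n1_{S'}\rangle\le c_n|S|^2|S'|^2+2\tau_n/n .
\]
In the limit, $\sum_k\langle1_S,b_k1_{S'}\rangle^2\le c|S|^2|S'|^2$. Shrinking squares $S\times S'$ to a common Lebesgue point of the $b_k$ gives $\sum_kb_k^2\le c$ almost everywhere.

Next, for $u\in L^2[0,1]$ and almost every $y$,
\[
 \sum_k(A_{n,k}u)(y)^2=\bbE\big[(H_nu)(y)^2\big]=\tau_n\|\Pi_nu\|^2+\langle u,K_{n,y}u\rangle .
\]
Integrate over a measurable set $S$, keep finitely many terms on the left, and pass to the limit. Letting the number of terms grow, we get
\[
 \int_S\langle u,T_yu\rangle\,dy=\int_S\sum_k(b_ku)(y)^2\,dy\le\int_S\big(\tau\|u\|^2+\langle u,K_yu\rangle\big)\,dy .
\]
Since $S$ is arbitrary and $u$ may range over a countable dense set, $T_y\preceq\tau I+K_y$ for almost every $y$. So \eqref{eq:adm} holds, and defines an admissible pair $(B,D)$.

\emph{Step 3: convergence.} By \eqref{eq:conv}, we can choose $k_n\to\infty$ so slowly that $\sum_{k\le k_n}\|A_{n,k}-b_k\|\to0$. Put
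\[
 M_n=\sum_{k\le k_n}g_kA_{n,k},\qquad Y_n=\sum_{k>k_n}g_kA_{n,k}.
\]
As $\sum_k\|b_k\|_\HS^2\le c$, we have $\bbE\|M_n-B\|\to0$. The norms $\|A_{n,k}\|$ are uniformly bounded, so also $\sum_{k\le k_n}A_{n,k}^2\to\bbE B^2$ in norm. Hence
\[
 \bbE Y_n^2-\tau\Pi_n=(\tau_n-\tau)\Pi_n+K_n-\sum_{k\le k_n}A_{n,k}^2\to K-\bbE B^2=D .
\]
Finally, $h(Y_n)\le h(H_n)=O(1)$, and $v(Y_n)\to0$ by \eqref{eq:decay}. Lemma~\ref{lem:deform} gives \eqref{eq:limit}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We discretise $B$, and then add noise whose covariance is tuned row by row, so that no correlation exceeds the allowed size.

\emph{Step 1: discretisation.} Let $\beta_{ij}$ be the average of the kernel $B$ over $\Delta_i\times\Delta_j$. Then $\bbE\beta_{ij}^2\le c$, the matrix $B_n=\Pi_nB\Pi_n$ has entries $\beta_{ij}/n$, and $\bbE\|B_n-B\|_\HS^2\to0$. Define $n\times n$ matrices
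\[
 K^i=\Pi_n\Big(n\int_{\Delta_i}K_y\,dy\Big)\Pi_n,\qquad T^i_{jl}=\frac{\bbE[\beta_{ij}\beta_{il}]}n,\qquad D^i=K^i-T^i .
\]
The entries of $K^i$ and $T^i$ are at most $c/n$ in modulus. For $u=\Pi_nu$, Jensen's inequality gives
\[
 \langle u,T^iu\rangle=\bbE\Big(n\int_{\Delta_i}(Bu)(y)\,dy\Big)^2\le n\int_{\Delta_i}\langle u,T_yu\rangle\,dy .
\]
So $D^i\succeq-\tau I$ by \eqref{eq:adm}. Moreover, in operator norm,
\begin{equation}\label{eq:avgD}
 \frac1n\sum_iD^i=\Pi_nK\Pi_n-\bbE B_n^2\to D .
\end{equation}

\emph{Step 2: the noise.} Let $W$ be symmetric and independent of $B$, with independent $N(0,1/n)$ entries on and above the diagonal. Let $W^i$ be its $i$-th row. We define Gaussian vectors $\xi^1,\dots,\xi^n\in\bbR^n$ as follows.
\begin{itemize}
\item If $\tau=0$, take $\xi^i\sim N(0,D^i/n)$, independent of each other and of $B$ and $W$.
\item If $\tau=1$, take $\xi^i=F^iW^i$, where $F^i=(I+D^i)^{1/2}-I$.
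\end{itemize}
For $i\ne j$, set $Z_{ij}=\sqrt{\tau_n}\,W_{ij}+\xi^i_j+\xi^j_i$. We claim that, uniformly over distinct $i,j,k,l$,
\begin{equation}\label{eq:Zcov}
\begin{gathered}
 \bbE Z_{ij}^2=\frac{\tau_n}n+O(n^{-2}),\qquad \bbE[Z_{ij}Z_{il}]=\frac{D^i_{jl}}n+O(n^{-3}),\\
 \bbE[Z_{ij}Z_{kl}]=O(n^{-3}).
\end{gathered}
\end{equation}
For $\tau=0$, this follows from independence.

Let $\tau=1$. Since $|\sqrt{1+t}-1|\le|t|$ for $t\ge-1$, we have $0\preceq(F^i)^2\preceq(D^i)^2$. The diagonal entries of $(D^i)^2$ are $O(1/n)$, so all entries of $(F^i)^2$ are $O(1/n)$. The identity $2F^i=D^i-(F^i)^2$ then shows that all entries of $F^i$ are $O(1/n)$. Now \eqref{eq:Zcov} follows from three observations.
\begin{itemize}
\item The vector $W^i+\xi^i$ has covariance $(I+D^i)/n$, and $\bbE(\xi^i_j)^2=O(n^{-2})$.
\item The expectation $\bbE[W_{ij}\xi^k_l]$ is $O(n^{-2})$, and it vanishes unless $k\in\{i,j\}$.
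\item For $i\ne k$, the rows $W^i$ and $W^k$ share only the entry $W_{ik}$. Hence $\bbE[\xi^i_j\xi^k_l]=F^i_{jk}F^k_{li}/n=O(n^{-3})$ for all $j,l$.
\end{itemize}

\emph{Step 3: the matrix.} For large $n$ and $i\ne j$, let $H_{ij}=\gamma_{ij}(\beta_{ij}/n+Z_{ij})$, where $\gamma_{ij}>0$ is chosen so that the variance is $\tau_n/n$. Since $a_n=o(n)$, we have $n\tau_n\to\infty$, so $\gamma_{ij}=1+o(1)$ uniformly. Take the $H_{ii}$ to be $N(0,\tau_n/n)$, independent of each other and of everything else. Then $X_n=a_nH_n$ has unit variances. For distinct $i,j,k,l$, \eqref{eq:Zcov} gives
\[
 \bbE[H_{ij}H_{il}]=\frac{K^i_{jl}}n+o(n^{-2}),\qquad
 \bbE[H_{ij}H_{kl}]=\frac{\bbE[\beta_{ij}\beta_{kl}]}{n^2}+o(n^{-2}).
\]
Both are at most $(c+o(1))/n^2$ in modulus, so \eqref{eq:corr} holds.

Let $M_n$ have entries $\gamma_{ij}\beta_{ij}/n$ off the diagonal and $0$ on it, and let $Y_n=H_n-M_n$. Then $\bbE\|M_n-B\|_\HS^2\to0$. By \eqref{eq:Zcov}, the absolute row sums of $\Cov(Y_n)$ are $O(1/n)$. So $v(Y_n)^2=O(1/n)$, and $h(Y_n)\le nv(Y_n)^2=O(1)$.

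Also by \eqref{eq:Zcov}, the matrix $\bbE Y_n^2-\tau_n\Pi_n-\frac1n\sum_iD^i$ has off-diagonal entries $o(1/n)$ and diagonal entries $O(1/n)$, uniformly. Its norm therefore tends to $0$. With \eqref{eq:avgD}, this verifies \eqref{eq:hyp}, and Lemma~\ref{lem:deform} gives \eqref{eq:limit}.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:iff} and~\ref{cor:sharp}}
We first note that
\begin{equation}\label{eq:unbounded}
 \text{if }B\not\equiv0,\text{ then }\Lambda_1(B+\lambda\bJ,D)\text{ is an unbounded random variable for each }\lambda .
\end{equation}
Indeed, some unit vector $u$ makes $\langle u,Bu\rangle$ a non-degenerate Gaussian, and Lemma~\ref{lem:mono} gives $\Lambda_1(B+\lambda\bJ,D)\ge\langle u,Bu\rangle-|\lambda|$.

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
Consider any subsequence constructed in the proof of Theorem~\ref{thm:main}(a). We claim that $s_n\to0$ along it if and only if $B\equiv0$. The number $s_n$ is invariant under relabelling, and
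\[
 s_n=\max_S\sum_k\langle1_S,A_{n,k}1_S\rangle^2 ,
\]
where $S$ ranges over unions of the intervals $\Delta_i$. For each $r$, this is at most $\sum_{k\le r}\|A_{n,k}\|^2+v_{n,r+1}^2$. If $B\equiv0$, then \eqref{eq:conv} and \eqref{eq:decay} give $s_n\to0$.

Conversely, suppose that $s_n\to0$. Any finite union of intervals $S$ is approximated by unions of the $\Delta_i$, so $\langle1_S,b_k1_S\rangle=0$ for all $k$. By polarisation, $b_k$ integrates to zero over every rectangle, and so $b_k=0$. This proves the claim.

If $s_n\not\to0$, start from a subsequence on which $s_n$ is bounded away from $0$. It leads to a limit with $B\not\equiv0$, which is non-degenerate by \eqref{eq:unbounded}. So no constants $\ell_n$ exist.

If $s_n\to0$, then every such limit has $B\equiv0$ and $D=K$. Equation \eqref{eq:pencil} reads $\theta^2=\lambda_j^+(K)$. By \eqref{eq:conv},
\begin{equation}\label{eq:det}
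 \Lambda_j(0,K)=\varphi\big(1+\lambda_j^+(K)\big)=\lim\varphi\big(\lambda_j(n^{-1}\bbE X_n^2)\big)
\end{equation}
along the subsequence. Since every subsequence contains one of this kind, (a) follows. Part (b) follows from (a), because $\varphi$ is continuous, equals $2$ on $(-\infty,2]$, and is strictly increasing afterwards.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
(a) Let $c\le1$, and let $(B,D)$ be $(1,c)$-admissible. By Lemma~\ref{lem:mono}, $\Lambda_1(B,D)=2$ whenever $B+D\preceq I$. We have $D=K-\sum_kb_k^2$ and $\|K\|\le1$. So $D\preceq I$, and every $b_k$ vanishes on $V=\ker(D-I)$. Thus $V$ and $V^\perp$ are invariant under $B$ and $D$, and $B+D=I$ on $V$. By compactness, $D\preceq(1-\delta)I$ on $V^\perp$ for some $\delta>0$. Hence $\Lambda_1(B,D)=2$ on the event $\|B\|_\HS\le\delta$. This event has positive probability, since $B$ is a centred Gaussian element of a separable Hilbert space.

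Let $c>1$. By \eqref{eq:unbounded} and \eqref{eq:det}, a constant limit equals $\varphi(1+\lambda_1^+(K))$ with $\|K\|\le c$. It therefore lies between $2$ and $\varphi(1+c)=\sqrt c+1/\sqrt c$. Theorem~\ref{thm:main}(b), with $B\equiv0$ and $K_y=\kappa\bJ$ for $0\le\kappa\le c$, realises every value in this interval.

(b) Take $a_n=n\sqrt{\rho_n}$, so that $\tau=0$ and $c=1$. By \eqref{eq:Hpar} and Lemma~\ref{lem:norm}, $\lambda_1(H_n)$ is uniformly integrable. It is thus enough to show that $\bbE\Lambda_1(B,D)^2\le1$ for every $(0,1)$-admissible pair.

Here $D\succeq0$ and $K=D+\bbE B^2\succeq0$. Since $\Tr[\Pi_nK\Pi_n]\le1$ for all $n$, we have $\Tr K\le1$. Consider the self-adjoint operator
\[
 \mathcal L=\begin{pmatrix}B&D^{1/2}\\D^{1/2}&0\end{pmatrix}.
\]
If $\theta\ne0$ and $(B+D/\theta)u=\theta u$ with $u\ne0$, then $(u,D^{1/2}u/\theta)$ is an eigenvector of $\mathcal L$ with eigenvalue $\theta$. So each of $\Lambda_1(B,D)$ and $-\Lambda_1(-B,D)$ is either zero or an eigenvalue of $\mathcal L$. As $B$ and $-B$ have the same law,
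\[
 2\,\bbE\Lambda_1(B,D)^2\le\bbE\Tr\mathcal L^2=\Tr\bbE B^2+2\Tr D\le2\Tr K\le2 .
\]
For sharpness, apply Theorem~\ref{thm:main}(b) with $B\equiv0$ and $K_y=\bJ$. The limit is $\Lambda_1(0,\bJ)=1$, and the covariances in Step 3 of that proof show that $n^2\rho_n/a_n^2\to1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:univ}}
We use Stahl's theorem \cite{Sta13}, formerly the BMV conjecture. For Hermitian matrices $A$ and $L$, it provides a nonnegative measure $\mu$ on $[-\|L\|,\|L\|]$ such that $\Tr e^{A+xL}=\int e^{xy}\mu(dy)$ for all real $x$.

\begin{proof}[Proof of Proposition~\ref{prop:univ}]
Replace $L_\ell$ by $L_\ell/a_n$. Then $R=\max_\ell\|L_\ell\|=o((\log n)^{-2})$, and $\|\sum_\ell L_\ell^2\|=O(1)$ by \eqref{eq:Hpar}. Choose $\beta$ with $\log n\ll\beta\ll R^{-1/2}$, and let $\bar\psi$ be a bound for all $|\psi_\ell|$.

For a symmetric matrix $A$, let $A^{(j)}$ be the restriction of $\sum_{i\le j}I^{\otimes(i-1)}\otimes A\otimes I^{\otimes(j-i)}$ to antisymmetric tensors. Its largest eigenvalue is $\lambda_1(A)+\dots+\lambda_j(A)$. This sum differs by at most $j\beta^{-1}\log n=o(1)$ from
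\[
 F_j(A)=\beta^{-1}\log\Tr e^{\beta A^{(j)}} .
\]
Fix a smooth compactly supported function $u$ on $\bbR^m$, and put $f=u(F_1,\dots,F_m)$. It suffices to show that $\bbE f(\sum\psi_\ell L_\ell)-\bbE f(\sum g_\ell L_\ell)\to0$. Constants below do not depend on $n$, $\ell$ or $A$.

By Stahl's theorem, for each $A$ there are probability measures $\mu_{j,\ell}$ on $[-jR,jR]$ with
\[
 F_j(A+xL_\ell)=F_j(A)+\beta^{-1}\log\int e^{\beta xy}\mu_{j,\ell}(dy).
\]
The $p$-th derivative in $x$ is $\beta^{p-1}$ times the $p$-th cumulant of an exponential tilt of $\mu_{j,\ell}$. For $|x|\le\bar\psi$ the tilt has bounded density, since $\beta R\to0$. So for $p\le3$ this derivative is at most $C\beta^{p-1}(\int|y|^3d\mu_{j,\ell})^{p/3}$ in modulus. The chain rule gives
\[
 \epsilon_\ell(A):=\sup_{|x|\le\bar\psi}\big|\partial_{L_\ell}^3f(A+xL_\ell)\big|\le C\beta^2R\sum_{j\le m}\int y^2\,d\mu_{j,\ell}.
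\]
Let $\omega_j=e^{\beta A^{(j)}}/\Tr e^{\beta A^{(j)}}$. By Duhamel's formula, and the weighted AM--GM inequality in an eigenbasis of $\omega_j$,
\[
 \int y^2\,d\mu_{j,\ell}=\int_0^1\Tr\big[\omega_j^\alpha L_\ell^{(j)}\omega_j^{1-\alpha}L_\ell^{(j)}\big]d\alpha\le\Tr\big[\omega_j(L_\ell^{(j)})^2\big].
\]
Since $(L^{(j)})^2\preceq j(L^2)^{(j)}$, we have $\|\sum_\ell(L_\ell^{(j)})^2\|\le j^2\|\sum_\ell L_\ell^2\|$. Hence $\sum_\ell\epsilon_\ell(A)\le C\beta^2R$ for every $A$.

Now let $A_t=\sum_\ell(\sqrt t\,\psi_\ell+\sqrt{1-t}\,g_\ell)L_\ell$, with the two families independent. Gaussian integration by parts gives
\[
 \frac d{dt}\bbE f(A_t)=\frac12\sum_\ell\bbE\big[t^{-1/2}\psi_\ell\,\partial_{L_\ell}f(A_t)-\partial_{L_\ell}^2f(A_t)\big].
\]
Expand the $\ell$-th summand around $\psi_\ell=0$. The terms with first and second derivatives cancel, because $\bbE\psi_\ell=0$ and $\bbE\psi_\ell^2=1$. The remainder is at most $C\,\bbE\epsilon_\ell(A_t)$. So the derivative is $O(\beta^2R)=o(1)$, uniformly in $t$.
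\end{proof}

\subsection{Proofs of Theorem~\ref{thm:mean} and Corollary~\ref{cor:mean}}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
The matrix $n^{-1}\bone\bone^\top$ is invariant under relabelling and equals $\bJ$ as an operator. In both parts of the proof of Theorem~\ref{thm:main}, apply Lemma~\ref{lem:deform} with $M_n+\lambda\bJ$ in place of $M_n$. For each $j$ and $\lambda$, this gives convergence in probability on one probability space. The convergence is therefore joint.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mean}]
Solving \eqref{eq:pencil} with $\tau=1$ gives $\Lambda_1(\lambda\bJ,\kappa\bJ)=z(\lambda,\kappa)$, which is continuous in $\kappa\ge-1$. By Theorem~\ref{thm:mean} and \eqref{eq:unbounded}, a constant limit has the form $\Lambda_1(\lambda\bJ,K)$, with $\|K\|\le c$ and $K\succeq-I$. Put $c'=\min\{c,1\}$. For $\theta>1$,
\[
 \max\{\lambda-c'/\theta,\,0\}\le\lambda_1^+(\lambda\bJ+K/\theta)\le\lambda+c/\theta ,
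\]
where the lower bound comes from testing on the constant function. By Lemma~\ref{lem:mono}, the limit lies between $z(\lambda,-c')$ and $z(\lambda,c)$. Conversely, the pair $(0,\kappa\bJ)$ is $(1,c)$-admissible for each $\kappa\in[-c',c]$, and Theorem~\ref{thm:mean} realises it.
\end{proof}

\begin{thebibliography}{BKNPW26}

\bibitem[AC19]{AC19} A. Adhikari and Z. Che. Edge universality of correlated Gaussians. \emph{Electron. J. Probab.} 24, 2019.

\bibitem[AEKS20]{AEKS20} J. Alt, L. Erd\H{o}s, T. Kr\"uger and D. Schr\"oder. Correlated random matrices: band rigidity and edge universality. \emph{Ann. Probab.} 48, 2020.

\bibitem[BBP05]{BBP05} J. Baik, G. Ben Arous and S. P\'ech\'e. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.} 33, 2005.

\bibitem[BBvH23]{BBvH23} A. S. Bandeira, M. T. Boedihardjo and R. van Handel. Matrix concentration inequalities and free probability. \emph{Invent. Math.} 234, 2023. arXiv:2108.06312.

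\bibitem[BCSvH24]{BCSvH24} A. S. Bandeira, G. Cipolloni, D. Schr\"oder and R. van Handel. Matrix concentration inequalities and free probability II. Two-sided bounds and applications. arXiv:2406.11453, 2024.

\bibitem[BGN11]{BGN11} F. Benaych-Georges and R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. \emph{Adv. Math.} 227, 2011.

\bibitem[BKNPW26]{BKNPW26} A. S. Bandeira, D. Kunisky, P. Nizi\'c-Nikolac, L. Pesenti and R. Wang. Matrix concentration and equivalent operators on Fock spaces. arXiv:2610.01982, 2026.

\bibitem[BMP24]{BMP24} D. Banerjee, S. S. Mukherjee and D. Pal. Edge spectra of Gaussian random symmetric matrices with correlated entries. arXiv:2409.11381, 2024.

\bibitem[BvH24]{BvH24} T. Brailovskaya and R. van Handel. Universality and sharp matrix concentration inequalities. \emph{Geom. Funct. Anal.} 34, 2024.

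\bibitem[BY88]{BY88} Z. D. Bai and Y. Q. Yin. Necessary and sufficient conditions for almost sure convergence of the largest eigenvalue of a Wigner matrix. \emph{Ann. Probab.} 16, 1988.

\bibitem[EKS19]{EKS19} L. Erd\H{o}s, T. Kr\"uger and D. Schr\"oder. Random matrices with slow correlation decay. \emph{Forum Math. Sigma} 7, 2019.

\bibitem[FK81]{FK81} Z. F\"uredi and J. Koml\'os. The eigenvalues of random symmetric matrices. \emph{Combinatorica} 1, 1981.

\bibitem[His26]{His26} M. Hisakado. A cascade of Volterra-operator BBP transitions in a correlated Wigner matrix. arXiv:2607.10503, 2026.

\bibitem[LS07]{LS07} L. Lov\'asz and B. Szegedy. Szemer\'edi's lemma for the analyst. \emph{Geom. Funct. Anal.} 17, 2007.

\bibitem[MPT24]{MPT24} S. S. Mukherjee, D. Pal and H. Talukdar. Spectra of adjacency and Laplacian matrices of Erd\H{o}s-R\'enyi hypergraphs. arXiv:2409.03756, 2024.

\bibitem[P\'ec06]{Pec06} S. P\'ech\'e. The largest eigenvalue of small rank perturbations of Hermitian random matrices. \emph{Probab. Theory Related Fields} 134, 2006.

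\bibitem[Rek22]{Rek22} J. Reker. On the operator norm of a Hermitian random matrix with correlated entries. \emph{Random Matrices Theory Appl.} 11, 2022.

\bibitem[Sta13]{Sta13} H. R. Stahl. Proof of the BMV conjecture. \emph{Acta Math.} 211, 2013.

\bibitem[Sze11]{Sze11} B. Szegedy. Limits of kernel operators and the spectral regularity lemma. \emph{European J. Combin.} 32, 2011.

\bibitem[Tro18]{Tro18} J. A. Tropp. Second-order matrix concentration inequalities. \emph{Appl. Comput. Harmon. Anal.} 44, 2018.

\bibitem[Voi91]{Voi91} D. Voiculescu. Limit laws for random matrices and free products. \emph{Invent. Math.} 104, 1991.

\end{thebibliography}

\appendix
\section{Miscellaneous proofs}\label{sec:misc}

\begin{proof}[Proof of Lemma~\ref{lem:compact}]
Write $A_{n,k}=\sum_l\mu_{n,k,l}\,u_{n,k,l}\otimes u_{n,k,l}$, with orthonormal step functions $u_{n,k,l}$ and eigenvalues ordered by decreasing modulus. Set both equal to zero for $l>n$. Since $\|A_{n,k}\|_\HS\le C_k$, we have $|\mu_{n,k,l}|\le C_k/\sqrt l$.

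Pass to a subsequence along which every $\mu_{n,k,l}$ converges, and let $\mathcal I$ be the set of pairs $(k,l)$ with a non-zero limit. The kernel of $A_{n,k}$ is bounded by $C_k$, so $|\mu_{n,k,l}|\,\|u_{n,k,l}\|_\infty\le C_k$. Hence $C_{k,l}=\sup_n\|u_{n,k,l}\|_\infty$ is finite for $(k,l)\in\mathcal I$.

The step function $U_n=(u_{n,k,l})_{(k,l)\in\mathcal I}$ takes values in the compact metrisable space $\prod_{\mathcal I}[-C_{k,l},C_{k,l}]$. Every non-empty compact metrisable space is the image of the Cantor set under a continuous map. Let $\pi$ be such a map, and write $U_n=\pi\circ t_n$, where $t_n$ takes values in the Cantor set and is constant on each $\Delta_i$.

Relabel $[n]$ so that $t_n$ is non-decreasing. By Helly's selection theorem, $t_n$ converges pointwise along a further subsequence. Then $U_n$ converges pointwise. By dominated convergence, $u_{n,k,l}$ converges in $L^2$ for each $(k,l)\in\mathcal I$.

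For fixed $k$ and $r$, the sum of the first $r$ terms of $A_{n,k}$ therefore converges in norm. The remaining terms have norm at most $C_k/\sqrt r$. So $(A_{n,k})_n$ is a Cauchy sequence. Its limit is represented by any weak-$*$ limit point of the kernels, which is symmetric and bounded by $C_k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mono}]
Continuity follows from the Lipschitz property of $\lambda_j^+$. For $\theta'>\theta>\sqrt\tau$, the bound $D\succeq-\tau I$ gives
\[
 \frac D{\theta'}-\frac D\theta\preceq\frac\tau{\theta\theta'}(\theta'-\theta)I,\qquad\text{where }\frac\tau{\theta\theta'}<1 .
\]
By the min--max principle, $\lambda_j^+(M+D/\theta')-\lambda_j^+(M+D/\theta)<\theta'-\theta$. So the function is strictly increasing. It tends to infinity, so it is positive throughout if it has no zero. The map $\theta\mapsto\theta+\tau/\theta$ is an increasing bijection from $(\sqrt\tau,\infty)$ to $(2\sqrt\tau,\infty)$, and the statement on signs follows.

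Finally, suppose that $\theta>\sqrt\tau$ and $\theta+\tau/\theta<\lambda_1^+(M)$. Then $\lambda_1^+(M+D/\theta)\ge\lambda_1^+(M)-\tau/\theta>\theta$, so $\Lambda_1(M,D)>\theta+\tau/\theta$. Since also $\Lambda_1(M,D)\ge2\sqrt\tau$, we obtain $\Lambda_1(M,D)\ge\lambda_1^+(M)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cross}]
For unit vectors $x,y$, the number $\sum_{k,l}x^*A_kU_1A_l'U_2A_kU_3A_l'y$ equals
\[
 \sum_{p,q,r}\Big[\sum_k(x^*A_kU_1)_p(U_2A_kU_3)_{qr}\Big]\Big[\sum_l(A_l')_{pq}(A_l'y)_r\Big].
\]
As an array indexed by $(p,q,r)$, the second bracket has squared Euclidean norm
\[
 \sum_{l,l'}\Tr[A_l'A_{l'}']\,\langle A_l'y,A_{l'}'y\rangle\le(v')^2\sum_l\|A_l'y\|^2\le(v'\sigma')^2 .
\]
The first bracket is obtained from $\sum_k(x^*A_k)\otimes A_k$ by applying a contraction to each index. By the same computation, its norm is at most $v\sigma$. The Cauchy--Schwarz inequality gives \eqref{eq:cross-op}.

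The trace norm of $U_4$ is at most its rank, so the trace in \eqref{eq:cross-tr} is at most $\sigma v\sigma'v'\rank U_4$ in modulus. By cyclicity, exchanging the two families if necessary, the same holds with any $U_i$ in place of $U_4$.

The trace also equals
\[
 \sum_{p,q,r,s}\Big[\sum_k(A_k)_{pq}(A_k)_{rs}\Big]\Big[\sum_l(U_1A_l'U_2)_{qr}(U_3A_l'U_4)_{sp}\Big].
\]
The first bracket has squared norm $\sum_{k,k'}(\Tr A_kA_{k'})^2=h^2$. The second has norm at most $h'$, because it is obtained from $\sum_lA_l'\otimes A_l'$ by contractions. The Cauchy--Schwarz inequality gives the bound $hh'$.
\end{proof}

\end{document}
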